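\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Non-Convex Self-Concordant Functions:\\ A Short Complexity Analysis by a Change of Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the complexity bounds of Goldfarb, Lai, Lin and Zhang for $F$-based self-concordant functions. Their regularized Newton and adaptive regularization methods need $O(\epsilon_g^{-2})$ iterations to reach approximate first-order stationarity. With negative curvature steps, the adaptive method needs $O(\epsilon_g^{-2}+\epsilon_H^{-3/2})$ iterations to reach approximate second-order stationarity. The main observation is that any regularization weight $\sigma\geq1$ can be absorbed into the base function $F$ by adding a convex quadratic, at no cost in the self-concordance constants. The adaptive models are then upper bounds for the objective by the classical self-concordance inequalities. The proof does not compare models with different weights and does not compute the negative curvature step size. It applies to the original algorithms and gives the original constants.
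\end{abstract}

\section{Introduction}\label{sec:intro}
Global guarantees for Newton-type methods require some control on how fast the Hessian changes. For non-convex objectives, this usually takes the form of a Lipschitz condition. For convex objectives, self-concordance~\cite{NN94,Nes18} is an alternative that allows unbounded derivatives and restricted domains.

Goldfarb, Lai, Lin and Zhang~\cite{GLLZ} carried this alternative over to non-convex functions $f$ for which $f+F$ is self-concordant for some convex base function $F$. They analyzed a regularized Newton method (RNM), which works with $\nabla^2(f+F)$, and an adaptive regularization method (ARM), which works with $\nabla^2(f+\sigma F)$ and adjusts $\sigma$ by a ratio test. Their main result is an $O(\epsilon_g^{-2})$ iteration bound for both methods, together with an $O(\epsilon_g^{-2}+\epsilon_H^{-3/2})$ bound for ARM with negative curvature steps.

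The analysis of ARM has two nontrivial parts. The first is to bound $\sigma$. The obstacle is that the hypothesis concerns $f+F$, and $f+\sigma F$ need not satisfy it with the same constant (Remark~\ref{rem:freeze}). In~\cite{GLLZ}, the model with weight $\sigma$ is therefore compared with the model with weight $1$, separately for each variant of the method. The negative curvature model is a difference of two terms that both grow with $\sigma$, and it is handled by differentiating in $\sigma$. The second part is to show that this model predicts a cubic decrease. In~\cite{GLLZ}, its minimizer is found in closed form, and a bound on the resulting logarithmic expression is stated without the calculation. We remove the need for both the comparison and the closed form.

\paragraph{Related work on self-concordance}
The inequalities in Lemma~\ref{lem:classical} and their proof belong to the classical theory of Nesterov and Nemirovskii~\cite{NN94,Nes18}. So does the fact that adding a convex quadratic preserves self-concordance. The step size in Lemma~\ref{lem:models}(i) is the damped Newton step, in the form used for general directions in~\cite{TKC15,GG19}. The function class, models and algorithms studied here are all due to~\cite{GLLZ}. Si, An, Ma and Yan~\cite{SAMY26} have since drawn on that framework to design a quasi-Newton method for physics-informed neural networks. We know of no earlier proof of the bounds for ARM other than the original one.

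\paragraph{Related work on regularized methods}
The ratio test in ARM follows Cartis, Gould and Toint~\cite{CGT11a,CGT11b}, and we count rejected steps by their argument, as does~\cite{GLLZ}. Bounding a function by a cubic along a direction of negative curvature is standard when the Hessian is Lipschitz; see, e.g.,~\cite{CDHS18,RW18}. Adding the same quadratic to both terms of a difference of convex functions is a familiar device in DC programming~\cite{PL97}, and \cite{GLLZ} mentions adding a quadratic to $F$ to make $\nabla^2(f+F)$ nonsingular. Our use of the device is to choose a new quadratic at every iteration, in the analysis only, so that it reproduces the adaptive weight exactly.

\paragraph{Contributions}
We prove Theorems 3.2, 3.4 and 3.7 and Lemmas 3.5 and 3.6 of~\cite{GLLZ} from the definitions. The local convergence theorem and the appendix of that paper are not considered.
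\begin{enumerate}
\item A change of base function reduces every weight $\sigma\geq1$ to $\sigma=1$ (Proposition~\ref{prop:base}). It replaces the four model comparisons in \cite[Lemmas 3.5 and 3.6, and both cases of Theorem 3.7]{GLLZ}.
\item A one-line estimate of a rational function gives the cubic decrease of the negative curvature model, with the original constant (Lemma~\ref{lem:models}(ii)).
\item All variants of ARM then follow from one short argument (Theorem~\ref{thm:ARM}). It does not use the strict convexity of $F$ assumed in \cite[Theorem 3.7]{GLLZ}.
\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:functions} contains the definitions, the change of base and the descent estimates. Section~\ref{sec:algorithms} states the two algorithms and proves their complexity bounds. Section~\ref{sec:conclusions} concludes.

\section{$F$-based Self-Concordant Functions}\label{sec:functions}
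All functions on $\br^n$ take values in $\br\cup\{+\infty\}$, and the objective $f$ is $C^3$ on $\dom(f)=\{x:f(x)<+\infty\}$.

\begin{definition}[\cite{Nes18,GLLZ}]\label{def:SC}
Fix $\kappa>0$. We call $g$ \emph{$\kappa$-self-concordant} if it is closed and convex, has an open domain on which it is $C^3$, and satisfies
\begin{equation}\label{eq:SC}
\nabla^3g(x)[h,h,h]\leq2\kappa\bigl(\nabla^2g(x)[h,h]\bigr)^{3/2}\qquad(x\in\dom(g),\ h\in\br^n).
\end{equation}
We call $f$ \emph{$F$-based $\kappa$-self-concordant} if $\dom(f)\subseteq\dom(F)$ and $f+F$ is $\kappa$-self-concordant with a positive definite Hessian throughout $\dom(f)$.
\end{definition}

In this situation $\dom(f)=\dom(f+F)$ is open, and $F=(f+F)-f$ is $C^3$ on it. The base function is not unique, and the next proposition exploits this freedom.

\begin{proposition}[Change of base]\label{prop:base}
Let $f$ be $F$-based $\kappa$-self-concordant with $F$ convex. Fix $x\in\dom(f)$ and $\sigma\geq1$, and set
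\[
\widetilde F(y)=F(y)+\tfrac{\sigma-1}{2}\,\nabla^2F(x)[y,y].
\]
Then $\widetilde F$ is convex, $\nabla^2\widetilde F(x)=\sigma\nabla^2F(x)$, and $f$ is $\widetilde F$-based $\kappa$-self-concordant. If $F$ is $\kappa_F$-self-concordant, so is $\widetilde F$.
\end{proposition}
\begin{proof}
The added term is a convex quadratic in $y$ with Hessian $(\sigma-1)\nabla^2F(x)$. Adding it to $f+F$ or to $F$ preserves convexity, closedness, the domain and the third derivative, and can only increase the Hessian. Hence it preserves~\eqref{eq:SC} and positive definiteness.
\end{proof}

\subsection{Descent Guarantees}
For $s\geq0$, let $\omega(s)=s-\log(1+s)$ and $\omega_\star(s)=-s-\log(1-s)$, with $\omega_\star(s)=+\infty$ when $s\geq1$. Since $\omega'(s)=s/(1+s)$, the function $\omega$ is strictly increasing and
\begin{equation}\label{eq:omega}
\omega(s)\geq\frac{s^2}{2(1+s)}.
\end{equation}
For a given point $x$ and direction $d$, write $R_g(t)=g(x+td)-g(x)-t\nabla g(x)^\top d$. The following lemma is classical \cite[Section 5.1]{Nes18}. We include the proof so that nothing below rests on a citation.

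\begin{lemma}\label{lem:classical}
Let $g$ be $\kappa$-self-concordant, $x\in\dom(g)$, $d\in\br^n$ and $a=\sqrt{\nabla^2g(x)[d,d]}$. Then
\[
\kappa^{-2}\omega(\kappa at)\leq R_g(t)\leq\kappa^{-2}\omega_\star(\kappa at)\qquad\text{for all }t\geq0.
\]
\end{lemma}
\begin{proof}
Let $[0,T)$ be the set of $t\geq0$ with $x+td\in\dom(g)$. By~\eqref{eq:SC} with $h=\pm d$, the function $(R_g''+\tau)^{-1/2}$ is $\kappa$-Lipschitz on $[0,T)$ for every $\tau>0$. Comparing its values at $0$ and $t$ and letting $\tau\downarrow0$ gives
\[
\frac{a^2}{(1+\kappa at)^2}\leq R_g''(t)\leq\frac{a^2}{(1-\kappa at)^2},
\]
where the upper bound requires $\kappa at<1$. Integrating twice proves the claim on $[0,T)$. If $T<\infty$, then $R_g(t)\to+\infty$ as $t\uparrow T$ because $g$ is closed. This forces $\kappa aT\geq1$, so the claim also holds for $t\geq T$.
\end{proof}

The algorithms use two scalar models, with parameters $\rho\in\br$ and $a,b\geq0$. The first is for preconditioned gradient steps and the second is for negative curvature steps:
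\begin{equation}\label{eq:models}
P(t)=\kappa^{-2}\omega_\star(\kappa at)-\rho t,\qquad
N(t)=\kappa^{-2}\omega_\star(\kappa at)-\kappa_F^{-2}\omega(\kappa_Fbt)\qquad(t\geq0).
\end{equation}

\begin{proposition}\label{prop:majorize}
Let $f$ be $F$-based $\kappa$-self-concordant with $F$ convex. For $x\in\dom(f)$, $d\in\br^n$ and $\sigma\geq1$, take
\[
\rho=-\nabla f(x)^\top d,\qquad a^2=\nabla^2(f+\sigma F)(x)[d,d],\qquad b^2=\sigma\nabla^2F(x)[d,d].
\]
Then $f(x+td)\leq f(x)+P(t)$ for all $t\geq0$. If $F$ is $\kappa_F$-self-concordant and $\rho\geq0$, then also $f(x+td)\leq f(x)+N(t)$ for all $t\geq0$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:base}, replacing $(F,\sigma)$ by $(\widetilde F,1)$ preserves the hypotheses and the numbers $\rho,a,b$. So assume $\sigma=1$. We may also assume $\kappa at<1$, since otherwise both models are infinite. Lemma~\ref{lem:classical} gives $R_{f+F}(t)\leq\kappa^{-2}\omega_\star(\kappa at)<\infty$. Thus $x+td\in\dom(f)$, and
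\[
f(x+td)-f(x)=R_{f+F}(t)-\rho t-R_F(t).
\]
The first claim follows from $R_F(t)\geq0$. The second follows from $\rho t\geq0$ and the lower bound of Lemma~\ref{lem:classical} applied to $F$.
\end{proof}

It remains to estimate the decrease that the models predict.

\begin{lemma}\label{lem:models}
Let $a>0$.
\begin{enumerate}
\item[(i)] If $\rho>0$, then $P$ has the unique minimizer $\rho/(a^2+\kappa\rho a)$, and $\min P=-\kappa^{-2}\omega(\kappa\rho/a)$.
\item[(ii)] If $b>a$, then $N$ has a unique minimizer, and $\min N\leq-\dfrac{z^3}{6(\kappa+\kappa_F)^2}$, where $z=1-a^2/b^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $(0,1/(\kappa a))$, the functions
\[
P'(t)=\frac{a^2t}{1-\kappa at}-\rho\qquad\text{and}\qquad
\frac{N'(t)}{t}=\frac{a^2}{1-\kappa at}-\frac{b^2}{1+\kappa_Fbt}
\]
increase strictly from a negative value to $+\infty$, in cases (i) and (ii) respectively. So the minimizers exist and are unique.

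(i) Put $s=\kappa\rho/a$. Then $P'$ vanishes when $\kappa at=\frac{s}{1+s}$, and there $\kappa^2P(t)=\log(1+s)-\frac{s}{1+s}-\frac{s^2}{1+s}=-\omega(s)$.

(ii) Rescale $t$ so that $b=1$ and $a^2=1-z<1$, and put $K=\kappa+\kappa_F$. For $0<t\leq z/K$ we have $\kappa t<z<1$, and hence
\[
\frac{N'(t)}{t}\leq\frac{1-z}{1-\kappa t}-(1-\kappa_Ft)=\kappa_Ft-\frac{z-\kappa t}{1-\kappa t}\leq Kt-z.
\]
Therefore $\min N\leq N(z/K)\leq\int_0^{z/K}t(Kt-z)\,dt=-z^3/(6K^2)$.
\end{proof}

\section{Algorithms}\label{sec:algorithms}
We work under the standing hypothesis of~\cite{GLLZ}.

\begin{assumption}\label{ass:main}
$F$ is convex, $f$ is $F$-based $\kappa$-self-concordant, and $\inf f>-\infty$.
\end{assumption}

Fix $x_0\in\dom(f)$ and let $D=f(x_0)-\inf f$. First-order stationarity is measured by the regularized Newton decrement
\[
\nu_{f,\sigma F}(x)=\sqrt{\nabla f(x)^\top\bigl(\nabla^2(f+\sigma F)(x)\bigr)^{+}\nabla f(x)}.
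\]
Here $M^+$ is the pseudoinverse of $M$, and the decrement is $+\infty$ if the radicand is negative.

\subsection{Regularized Newton's Method (RNM)}
RNM \cite[Algorithm 1]{GLLZ} is the iteration
\[
x_{j+1}=x_j+\frac{d_j}{1+\kappa\nu_j},\qquad d_j=-\bigl(\nabla^2(f+F)(x_j)\bigr)^{-1}\nabla f(x_j),\qquad\nu_j=\nu_{f,F}(x_j).
\]
Its weight is always $1$, so no change of base is needed. As in~\cite{GLLZ}, the usual damped Newton argument applies.

\begin{theorem}[{\cite[Theorem 3.2]{GLLZ}}]\label{thm:RNM}
Under Assumption~\ref{ass:main}, let $\Gamma=\omega^{-1}(\kappa^2D)$. The iterates of RNM stay in $\dom(f)$, and for every $k\geq0$,
\[
\min_{0\leq j\leq k}\nu_j\leq\sqrt{\frac{2(1+\Gamma)D}{k+1}}.
\]
\end{theorem}
\begin{proof}
For $x=x_j$, $d=d_j$ and $\sigma=1$, we have $\rho=a^2=\nu_j^2$. If $\nu_j>0$, the step size of RNM minimizes $P$, so Proposition~\ref{prop:majorize} and Lemma~\ref{lem:models}(i) give $f(x_{j+1})\leq f(x_j)-\kappa^{-2}\omega(\kappa\nu_j)$. This is trivial if $\nu_j=0$. Summing, we find that $\nu=\min_{j\leq k}\nu_j$ satisfies $(k+1)\,\omega(\kappa\nu)\leq\kappa^2D$. In particular $\kappa\nu\leq\Gamma$, and~\eqref{eq:omega} gives $(k+1)\nu^2\leq2(1+\Gamma)D$.
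\end{proof}

\subsection{Adaptive Regularization Method (ARM)}
Algorithm~\ref{alg:ARM} is \cite[Algorithm 2]{GLLZ}, with its two options written together and the first-order tolerance called $\epsilon_g$ in both.

\begin{algorithm}[ht]
\caption{Adaptive Regularization Method (ARM) of \cite{GLLZ}}\label{alg:ARM}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\dom(f)$; Option 1 or 2; $\epsilon_g,\epsilon_H>0$; $0<\sigma_{\min}\leq\sigma_0$; $0<\eta_1\leq\eta_2<1$; $0<\gamma_1<1<\gamma_2\leq\gamma_3$.
\For{$j=0,1,2,\ldots$}
\State $M_j\gets\nabla^2(f+\sigma_jF)(x_j)$.
\State Option 1: choose a matrix $H_j$.
\State Option 2: $H_j\gets M_j^+$, and $v_j\gets$ a unit eigenvector for $\lambda_{\min}(\nabla^2f(x_j))$.
\If{Option 2 and $\nabla^2f(x_j)[v_j,v_j]<-\sigma_j\sqrt{\epsilon_H}\,\nabla^2F(x_j)[v_j,v_j]$}
\State \emph{Curvature iteration:} $d_j\gets\pm v_j$, signed so that $\nabla f(x_j)^\top d_j\leq0$.
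\Else
\State \emph{Gradient iteration:} $d_j\gets-H_j\nabla f(x_j)$.
\EndIf
\State $\rho_j\gets-\nabla f(x_j)^\top d_j$,\quad $A_j\gets M_j[d_j,d_j]$,\quad $B_j\gets\sigma_j\nabla^2F(x_j)[d_j,d_j]$.
\State In a gradient iteration, \textbf{return} $x_j$ if $A_j\geq0$ and $0\leq\rho_j\leq\epsilon_g\sqrt{A_j}$.
\If{$A_j\leq0$, or this is a gradient iteration with $\rho_j\leq0$}
\State \emph{Null step:} $t_j\gets0$, $r_j\gets0$.
\Else
\State Take $(\rho,a,b)=(\rho_j,\sqrt{A_j},\sqrt{B_j})$ in~\eqref{eq:models}.
\State $m_j\gets f(x_j)+P$ in a gradient iteration, and $m_j\gets f(x_j)+N$ otherwise.
\State $t_j\gets\argmin_{t\geq0}m_j(t)$,\quad $r_j\gets\dfrac{f(x_j)-f(x_j+t_jd_j)}{f(x_j)-m_j(t_j)}$.
\EndIf
\State $x_{j+1}\gets x_j+t_jd_j$ if $r_j>\eta_1$ (\emph{accepted}), and $x_{j+1}\gets x_j$ otherwise (\emph{rejected}).
\State Choose $\sigma_{j+1}\in\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_j),\sigma_j]&\text{if }r_j\geq\eta_2,\\
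[\sigma_j,\gamma_2\sigma_j]&\text{if }\eta_1<r_j<\eta_2,\\
[\gamma_2\sigma_j,\gamma_3\sigma_j]&\text{if }r_j\leq\eta_1.
\end{cases}$
\EndFor
\end{algorithmic}
\end{algorithm}

Three comments relate this statement to the original. First, the null step spells out the conventions of~\cite{GLLZ} for negative radicands, ties, infinite step sizes and $0/0$; see \cite[Remark 3.8]{GLLZ}. Second, if $r_j=\eta_1=\eta_2$, the step is rejected and the last rule for $\sigma_{j+1}$ applies, as in the proofs there. Third, when $H_j=M_j^+$, the identity $M_j^+M_jM_j^+=M_j^+$ gives $\rho_j=A_j$, so the stopping test reads $\nu_{f,\sigma_jF}(x_j)\leq\epsilon_g$. Thus Option 2 stops exactly when
\begin{equation}\label{eq:second-order}
\nu_{f,\sigma_jF}(x_j)\leq\epsilon_g\qquad\text{and}\qquad
\lambda_{\min}(\nabla^2f(x_j))\geq-\sigma_j\sqrt{\epsilon_H}\,\nabla^2F(x_j)[v_j,v_j].
\end{equation}

\begin{theorem}[{\cite[Theorems 3.4 and 3.7, Lemmas 3.5 and 3.6]{GLLZ}}]\label{thm:ARM}
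Let Assumption~\ref{ass:main} hold, and for Option 2 let $F$ be $\kappa_F$-self-concordant. Set
\[
\widetilde\epsilon=\frac{\omega(\kappa\epsilon_g)}{\kappa^2}\quad\text{(Option 1)},\qquad
\widetilde\epsilon=\min\left\{\frac{\omega(\kappa\epsilon_g)}{\kappa^2},\ \frac{\epsilon_H^{3/2}}{6(\kappa+\kappa_F)^2}\right\}\quad\text{(Option 2)}.
\]
\begin{enumerate}
\item[(a)] If each $H_j$ is positive definite or equals $M_j^+$, which is always so in Option 2, then $\sigma_j\leq\max(\sigma_0,\gamma_3)$ for all $j$.
\item[(b)] For any matrices $H_j$, if $\sigma_j\leq\sigma_{\max}$ for all $j$, then ARM returns a point $x_k$ with
\begin{equation}\label{eq:count}
k\leq\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}+\frac{\log(\gamma_2/\gamma_1)}{\log\gamma_2}\cdot\frac{D}{\eta_1\widetilde\epsilon}.
\end{equation}
This is $O(\epsilon_g^{-2})$ for Option 1 and $O(\epsilon_g^{-2}+\epsilon_H^{-3/2})$ for Option 2.
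\end{enumerate}
\end{theorem}
\begin{proof}
Consider an iteration that neither stops nor takes a null step, so that $A_j>0$. In a gradient iteration, $\rho_j/\sqrt{A_j}>\epsilon_g$. In a curvature iteration, $A_j-B_j=\nabla^2f(x_j)[v_j,v_j]<-\sqrt{\epsilon_H}\,B_j\leq0$, so $B_j>A_j$ and $1-A_j/B_j>\sqrt{\epsilon_H}$. In both cases, Lemma~\ref{lem:models} shows that $t_j$ is well defined and
\begin{equation}\label{eq:predicted}
f(x_j)-m_j(t_j)\geq\widetilde\epsilon>0.
\end{equation}

(a) Suppose that iteration $j$ does not stop; in particular, $d_j\neq0$. If $\sigma_j<1$, then $\sigma_{j+1}\leq\gamma_3$. If $\sigma_j\geq1$, then $M_j\succ0$ and $H_j\succ0$, so the step is not null. Proposition~\ref{prop:majorize} gives $f(x_j+t_jd_j)\leq m_j(t_j)$. Hence $r_j\geq1$ by~\eqref{eq:predicted}, and $\sigma_{j+1}\leq\sigma_j$. The bound follows by induction.

(b) Suppose that iterations $0,\ldots,k-1$ do not stop, and that $s$ of them are accepted. Null steps are rejected, so by~\eqref{eq:predicted} each accepted step lowers $f$ by at least $\eta_1\widetilde\epsilon$. Together with the update rule for $\sigma_j$, this gives
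\[
s\,\eta_1\widetilde\epsilon\leq D\qquad\text{and}\qquad\sigma_0\gamma_1^{s}\gamma_2^{k-s}\leq\sigma_k\leq\sigma_{\max}.
\]
Taking logarithms in the second inequality and eliminating $s$ yields~\eqref{eq:count}. The stated orders follow from~\eqref{eq:omega}, which gives $\kappa^2/\omega(\kappa\epsilon_g)\leq2(1+\kappa\epsilon_g)\epsilon_g^{-2}$.
\end{proof}

\begin{remark}\label{rem:freeze}
The more obvious base $\sigma F$ cannot replace $\widetilde F$ in Proposition~\ref{prop:base}. On $\br$, take $f(y)=-\cos y$ and the $\frac12$-self-concordant function $F(y)=y^2+\cos y$. Then $(f+F)(y)=y^2$ is $\kappa$-self-concordant for every $\kappa>0$. At $y=\pi/2$, however, $f+2F$ has second derivative $4$ and third derivative $1$, so it violates~\eqref{eq:SC} when $\kappa<1/16$. The base $\widetilde F$ suffices because an iteration of ARM sees $\sigma_jF$ only through its Hessian at $x_j$.
\end{remark}

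\begin{remark}
The proof of Theorem~\ref{thm:ARM} works for any unit vector $v_j$; the eigenvector property enters only in~\eqref{eq:second-order}. For instance, if $\nabla^2F\succ0$, one may let $v_j$ minimize $\nabla^2f(x_j)[v,v]/\nabla^2F(x_j)[v,v]$. The bound~\eqref{eq:count} is unchanged, and the output then satisfies the matrix inequality $\nabla^2f(x_k)\succeq-\max(\sigma_0,\gamma_3)\sqrt{\epsilon_H}\,\nabla^2F(x_k)$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
A trial step of ARM with weight $\sigma\geq1$ is a trial step with weight $1$ for another base function that has the same constants. The classical self-concordance inequalities therefore show that the step is accepted, whichever model produced it. An elementary estimate of the predicted decrease and the standard count of rejected steps then give the first- and second-order complexity bounds of~\cite{GLLZ}.

\begin{thebibliography}{99}
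\bibitem{CDHS18} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM Journal on Optimization}, 28(2):1751--1772, 2018.

\bibitem{CGT11a} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. \emph{Mathematical Programming}, 127(2):245--295, 2011.

\bibitem{CGT11b} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. \emph{Mathematical Programming}, 130(2):295--319, 2011.

\bibitem{GG19} W.~Gao and D.~Goldfarb. Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions. \emph{Optimization Methods and Software}, 34(1):194--217, 2019.

\bibitem{GLLZ} D.~Goldfarb, L.~Lai, T.~Lin, and J.~Zhang. Non-convex self-concordant functions: practical algorithms and complexity analysis. arXiv:2511.15019, 2025.

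\bibitem{Nes18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{PL97} T.~Pham Dinh and H.~A. Le Thi. Convex analysis approach to d.c.\ programming: theory, algorithms and applications. \emph{Acta Mathematica Vietnamica}, 22(1):289--355, 1997.

\bibitem{RW18} C.~W. Royer and S.~J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. \emph{SIAM Journal on Optimization}, 28(2):1448--1477, 2018.

\bibitem{SAMY26} C.~Si, K.~An, S.~Ma, and M.~Yan. From non-convex self-concordant regularization to scalable quasi-Newton training of PINNs. arXiv:2608.04206, 2026.

\bibitem{TKC15} Q.~Tran-Dinh, A.~Kyrillidis, and V.~Cevher. Composite self-concordant minimization. \emph{Journal of Machine Learning Research}, 16(1):371--416, 2015.
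\end{thebibliography}

\end{document}
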